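# The Price of Fixed Periods for the Age of Processed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that transmit with fixed periods can share a wireless channel without a central scheduler. This paper studies how much freshness such a policy gives up when the channel is reliable and each sensor feeds a dedicated non-preemptive processor with a constant processing time and no queue. A known lower bound on the age of processed information assigns each node $i$ an ideal inter-delivery time $d_i$. We ask for which exponents $\kappa$ every system has a fixed-period policy whose ages exceed the ideal ones by only $O(d_i^{\kappa})$ slots. For the weighted average age, the critical exponent is $1/2$. For the maximum age of every individual node, it is $2-\sqrt2\approx0.586$. In each case, we construct a policy for every exponent above the critical one and prove that every exponent below it fails. The results are asymptotic, and the constants are not made explicit.

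## I. Introduction

In applications such as vehicle control and patient monitoring, a measurement becomes useful only after it has been both delivered and processed. The sensors are often simple devices. It is therefore attractive to give each one a starting slot and a period, and then let it transmit without further coordination.

Freshness is commonly measured by the *age of information* [1], [2]. Nikunram, Meesena, Turner, and Supittayapornpong [3] studied the *age of information processed* (AoIP) when the processor of node $i$ needs $D_i$ slots per packet and drops packets while it is busy. They derived a lower bound $L_B$ on the average age, in which node $i$ has an ideal inter-delivery time $d_i\ge D_i$, and designed three 2-optimal policies. Only one of them, the Power-2 policy, is distributed. It rounds each $d_i$ up to a power of two, so it can add almost $d_i$ slots to a period. Their centralized Back-Off policy keeps the maximum AoIP within $D_i+2\lceil d_i\rceil-1$.

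Schedules with fixed periods are also called *perfectly periodic*. The closest earlier work is that of Bar-Noy, Nisgav, and Patt-Shamir [4] and Brakerski, Nisgav, and Patt-Shamir [5]. Their tree schedules achieve ratios of $1+O(r_{\max}^{1/3})$, where $r_{\max}$ is the largest requested rate. This amounts to $O(d_i^{2/3})$ extra slots when all periods are comparable. When one node is fast, it allows a loss linear in $d_i$ at the others. Pinwheel scheduling [6]–[9] imposes only upper limits on inter-delivery times. There, Fetik [9] showed that $O(\log^3 m)$ extra slots suffice for deadlines in $[m,2m]$ of density at most one. Such schedules need not have fixed periods, and they may send a packet to a busy processor.

In this paper, we ask how much of the loss of the Power-2 policy is forced by fixed periods, measuring the loss of each node against its own $d_i$. The obstacle turns out to be divisibility. A node whose period divides no other period forces idle slots, and in a fully loaded channel the nodes pay for these with longer periods.

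This paper makes three contributions:

- We prove that fixed-period policies cannot guarantee a loss of $O(d_i^\kappa)$ at every node if $\kappa<2-\sqrt2$, or on weighted average if $\kappa<1/2$ (Theorems 1 and 2).
- For every $\kappa>1/2$, we design the *Light-Fill* policy, whose weighted average loss is $O(d_i^\kappa)$ (Theorem 3). In particular, it is $(1+O(r_{\max}^{1-\kappa}))$-optimal when $\kappa<1$.
- For every $\kappa>2-\sqrt2$, we design the *Divisor-Fill* policy, under which every node has maximum AoIP at most $D_i+d_i+O(d_i^\kappa)$ (Theorem 4).

The proofs use one outside result from number theory, the theorem of Matomäki and Radziwiłł on smooth numbers in short intervals [10].

Section II describes the model, and Section III proves the lower bounds. Section IV develops the packing tools used by the two policies of Section V. Section VI concludes, and the Appendix proves two arithmetic lemmas.

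## II. System Model

### A. Network and Processors

We use the model of [3]. There are $N$ nodes, and node $i$ has a weight $w_i>0$ and a processing time $D_i\in\mathbb N$. In each slot, at most one node generates and transmits a packet, and the transmission always succeeds. If a packet sent by node $i$ in slot $t$ is accepted, then its packets sent in slots $t+1,\dots,t+D_i-1$ are dropped. All other packets are accepted. A policy is *drop-free* if no packet is dropped.

The AoIP $A_i^P$ is reset to $D_i+1$ in slot $t+D_i+1$ if the packet sent in slot $t$ is accepted. Otherwise, it grows by one per slot. The average age and the maximum ages under a policy $\pi$ are

$$J^\pi=\lim_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_i w_iA_i^P(t),\qquad \widehat A_i^\pi=\limsup_{t\to\infty}A_i^P(t).$$

Let $\{r_i^*\}$ minimize $\sum_i w_i/r_i$ subject to $\sum_i r_i\le1$ and $0<r_i\le1/D_i$. Put $d_i=1/r_i^*$ and $r_{\max}=\max_i r_i^*$. By [3, Theorem 1], the optimal average age over all policies is at least

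$$L_B=\frac1N\sum_i w_i\Big(D_i+\frac{d_i+1}{2}\Big).$$

A system is *processor bound* if $\sum_i1/D_i\le1$. In that case $d_i=D_i$ for all $i$, whatever the weights.

### B. Fixed-Period Policies

A *fixed-period policy* gives node $i$ an integer period $P_i$ and a basic time $B_i\in\{1,\dots,P_i\}$. The node transmits exactly when $t\equiv B_i\pmod{P_i}$, and these residue classes must be pairwise disjoint.

If $P_i<D_i$, the processor accepts every $\lceil D_i/P_i\rceil$-th packet. Multiplying $P_i$ by this number removes the dropped packets and changes no age. Hence, we may assume $P_i\ge D_i$. The AoIP of node $i$ then eventually cycles through $D_i+1,\dots,D_i+P_i$. With the *loss* $\Delta_i=P_i-d_i$, we obtain

$$J^\pi=L_B+\frac1{2N}\sum_i w_i\Delta_i,\qquad \widehat A_i^\pi=D_i+d_i+\Delta_i. \tag{1}$$

### C. System Objective

We consider two guarantees:

$$J^\pi\le L_B+\frac CN\sum_i w_id_i^\kappa, \tag{2}$$

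$$\widehat A_i^\pi\le D_i+d_i+Cd_i^\kappa\quad\text{for all } i. \tag{3}$$

For each, we seek the exponents $\kappa$ for which every system has a fixed-period policy satisfying it, with $C$ depending only on $\kappa$. The Power-2 policy gives both with $\kappa=1$.

We write $\sigma=2-\sqrt2$ and will use the identities

$$(1+\sqrt2)\sigma=\sqrt2,\qquad(2+\sqrt2)\sigma=2. \tag{4}$$

## III. Lower Performance Bounds

### A. Idle Slots

Let $h=1-\sum_i1/P_i$ be the fraction of idle slots. Call node $j$ *isolated* if $P_j\ge2$ and $P_j$ divides the period of no other node. The next lemma is a quantitative form of the root-of-unity argument of Mirsky, Newman, Davenport, and Rado for exact covers of the integers.

**Lemma 1 (Forced Idle Slots).** *Every fixed-period policy satisfies*

$$h\ge\sum_{j\text{ isolated}}\frac1{P_j(1+\log_2P_j)}.$$

*Proof.* Take Fourier coefficients over one common period, normalized as averages. The indicator of the slots of node $i$ has a coefficient of modulus $1/P_i$ at each multiple of $1/P_i$, and zero elsewhere.

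Let $j$ be isolated and $\gcd(u,P_j)=1$. The frequency $u/P_j$ is nonzero modulo one, and it is not a multiple of $1/P_i$ for any $i\ne j$. The indicator of the idle slots is one minus the sum of the node indicators, so its coefficient at $u/P_j$ has modulus $1/P_j$.

Isolated nodes have distinct periods and hence give distinct frequencies. Parseval's identity yields $h\ge\sum_j\varphi(P_j)/P_j^2$, where $\varphi$ is Euler's function. Finally, if $P$ has $k\le\log_2P$ distinct prime factors, then $\varphi(P)/P\ge\prod_{l=2}^{k+1}(1-1/l)=1/(k+1)$. ∎

**Example:** Two nodes with periods 4 and 6 leave seven of every twelve slots idle. Seven more nodes of period 12 can fill them. However, no number of added nodes of period 16 can fill the channel, because the node of period 6 remains isolated.

Both lower bounds use the following processor-bound system. Take integers $n,g\ge2$, put $m=ng$, and take an integer $M\ge2m$. There are $n$ *probe* nodes with $D_j=m+jg$ for $0\le j<n$. We add as many *bulk* nodes with processing time $M$ as the condition $\sum_i1/D_i\le1$ allows.

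There are at most $M$ bulk nodes, and $\sum_i1/D_i>1-1/M$. Moreover, $\Delta_i\ge0$ and $1/D_i-1/P_i\le\Delta_i/D_i^2$. Thus, if $n'$ isolated probes have periods below $2m$, Lemma 1 gives

$$\frac{n'}{2m(2+\log_2m)}\le h\le\frac1M+\sum_{\text{probes}}\frac{\Delta_j}{m^2}+\sum_{\text{bulk}}\frac{\Delta_i}{M^2}. \tag{5}$$

### B. Maximum Age

**Theorem 1 (Lower Bound for Maximum AoIP).** *For every $0<\kappa<2-\sqrt2$ and every $C>0$, there is a processor-bound system in which no fixed-period policy satisfies (3).*

*Proof.* Let $n$ be a large multiple of 4, and set $g=\lceil n^{\sqrt2}\rceil$ and $M=mn/4$. Then $m=\Theta(n^{1+\sqrt2})$ and $M=\Theta(n^{2+\sqrt2})$. Suppose that $\Delta_i\le CD_i^\kappa$ for all $i$.

By (4), each probe has loss $O(n^{\sqrt2\kappa/\sigma})\le g/2$. The probe periods therefore lie in $[m,2m)$ and are at least $g/2$ apart, so none divides another. Each bulk node has loss at most $Z=CM^\kappa=O(n^{2\kappa/\sigma})$.

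Suppose that a bulk period equals $kP_j$ for a probe $j$. Then $M/(2m)<k\le2M/m=n/2$, and $P_j$ lies in $[M/k,(M+Z)/k]$. This interval has length less than $8Z/n=o(n)$, so it contains at most one probe period. Each value of $k$ thus accounts for at most one probe, and at least $n/2$ probes are isolated.

The left side of (5) is now $\Omega(n^{-\sqrt2}/\log n)$. The right side is at most

$$\frac1M+\frac1m+\frac ZM=n^{-\sqrt2}\cdot O\big(n^{-1}+n^{2\kappa/\sigma-2}\big).$$

Since $\kappa<\sigma$, this is a contradiction for large $n$. ∎

This loss is caused by the fixed periods, since a central scheduler does much better on the same system. Let probe $j$ request the channel every $D_j+n+1$ slots. Let the $n_b$ bulk nodes request it in turn, in slots $\lceil k(M+n+1)/n_b\rceil$ for $k=1,2,\dots$. These $n+1$ streams have total rate at most one, so any $\ell$ consecutive slots contain at most $\ell+n+1$ requests. Granting requests in order of arrival delays each by at most $n+1$ slots. All inter-delivery times then lie in $[D_i,D_i+2n+2]$, and the loss is only $O(D_i^{\sqrt2-1})$.

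### C. Average Age

**Theorem 2 (Lower Bound for Average AoIP).** *For every $0<\kappa<1/2$ and every $C>0$, there is a processor-bound system in which no fixed-period policy satisfies (2).*

*Proof.* Let $n$ be large and even, and set $g=n$ and $M=2m=2n^2$. Give each probe weight $1/n$ and each bulk node weight $1/M$. Suppose that (2) holds. By (1), $\sum_iw_i\Delta_i\le Z$, where $Z=4CM^\kappa=\Theta(n^{2\kappa})$. Hence,

$$\sum_{\text{probes}}\Delta_j\le nZ\le m,\qquad\sum_{\text{bulk}}\Delta_i\le MZ.$$

Call a probe *regular* if its loss is below $g$. At most $Z$ probes are irregular. Regular probes have distinct periods in $[m,2m)$, so none of these periods divides another. Let $\mathcal U$ be the set of regular probes with $D_j\ge3m/2$, so that $|\mathcal U|\ge n/2-Z$.

We count the probes of $\mathcal U$ that are not isolated. An integer $P$ has at most $P/m$ divisors that are at least $m$. Irregular probes have periods at most $3m$, so they account for at most $3Z$ members of $\mathcal U$. A bulk period $P_i$ divisible by a period from $\mathcal U$ is at least $3m$, and hence $P_i\le3\Delta_i$. The bulk nodes therefore account for at most $3MZ/m=6Z$ members.

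At least $n/2-10Z\ge n/4$ probes of $\mathcal U$ are isolated. Multiplying (5) by $m$ gives $n/\log n=O(Z)$, which contradicts $\kappa<1/2$. ∎

## IV. Lanes and Preliminary

Throughout this section, fix $1/2<\kappa<2/3$ and $0<\eta\le(2\kappa-1)/6$. Implied constants depend only on $\kappa$ and $\eta$. Statements about a power of two $m$ are made for all $m$ above a threshold that also depends only on $\kappa$ and $\eta$.

### A. Targets and Lanes

Let $K(m)$ be the largest power of two not exceeding $m^\kappa$. Let $c\ge8$ be a constant, and put $e_i=d_i+cd_i^\kappa$. The *scale* $m_i$ of node $i$ is the power of two with $m_i\le e_i<2m_i$. Every scale exceeds $c/2$. We choose $c$ last, so all scales may be assumed large.

The *target* $a_i\in[m_i,2m_i]$ is $e_i$ rounded up to a multiple of $K(m_i)$. Node $i$ is *on target* if $a_i\le P_i\le a_i+K(m_i)$. Since $m_i\le(1+c)d_i$, such a node satisfies

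$$P_i\le3m_i,\qquad0\le\Delta_i\le(3c+2)d_i^\kappa. \tag{6}$$

Nodes with the same scale and target form a *class*. Scale $m$ has at most $2m/K(m)$ classes. The *load* of a set of nodes is $\lambda(\mathcal S)=\sum_{i\in\mathcal S}1/a_i$. We also define

$$\rho(x)=\sum_{m\ge x}\frac{4m}{K(m)^2}=O(x^{1-2\kappa}),$$

where $m$ runs over powers of two.

A *lane* of period $v$ is a residue class modulo $v$, and its *capacity* is $1/v$. It splits into $k$ lanes of period $kv$ for any $k\in\mathbb N$. *Placing* a node means giving it a lane of its own.

We build our policies inside separate lanes whose periods are powers of two, called *trunks*. The trunks are positioned in the channel at the very end, using the standard fact behind the Power-2 policy [3], [6].

**Lemma 2 (Powers of Two).** *Let $v_1\le\dots\le v_r$ each have the form $2^jv$ with $j\ge0$. If $\sum_k1/v_k\le1/v$, then a lane of period $v$ contains disjoint lanes with these periods. If $\sum_k1/v_k\ge1/v$, then it can be partitioned into lanes whose periods form an initial segment of the list.*

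*Proof.* Choose the lanes in order. Before step $k$, the unused part is a union of lanes of period $v_k$. Thus, either it is empty or step $k$ is possible. ∎

### B. Filling a Lane

A *full group* consists of $a/K(m)$ nodes from a class with scale $m$ and target $a$. It has load $1/K(m)$ and exactly fills a trunk of period $K(m)$, with each node receiving period $a$. Rounding and grouping of this kind are standard [4], [5], [7].

After as many full groups as possible are removed from a class, its *remainder* has load below $1/K(m)$. All remainders at scales $x$ and above thus have total load at most $\rho(x)$.

**Lemma 3 (Plain Packing).** *A set $\mathcal S$ of nodes with scales at least $x$ can be placed on target in trunks of total capacity at most $\lambda(\mathcal S)+\rho(x)$.*

*Proof.* Give each full group and each nonempty remainder at scale $m$ a trunk of period $K(m)$. The trunks of the remainders have total capacity at most $2m/K(m)^2$ at that scale. ∎

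We say that an integer $v$ *fits* node $i$ if $[a_i,a_i+K(m_i)]$ contains a multiple of $v$. Every $v\le K(m_i)$ fits node $i$.

**Lemma 4 (Exact Filling).** *Let $\mathcal S$ consist of nodes with scales at least $m$. Suppose that $v\le3m$ and $\lambda(\mathcal S)\ge4/v+\rho(m)$. Then some nodes of $\mathcal S$, of total load at most $4/v$, fill a lane of period $v$ with no idle slot. Their periods satisfy*

$$a_i\le P_i\le a_i+\max\{v,K(m_i)\},$$

*and those that $v$ fits are on target.*

*Proof.* Let $v_i$ be the largest number $2^jv$, with $j\ge0$, not exceeding $\max\{v,K(m_i)\}$. Put $P_i=v_i\lceil a_i/v_i\rceil$. The displayed bound holds, and it implies $P_i\le4a_i$. If $v\le K(m_i)$, this period is on target. Otherwise, it is the least multiple of $v$ that is at least $a_i$, so it is on target when $v$ fits.

The numbers $v_i$ and $P_i$ depend only on the class. Divide each class of $\mathcal S$ into batches of $P_i/v_i$ nodes. Fewer than $a_i/v_i$ nodes are left over, with load below $1/v_i<2/K(m_i)$. The total leftover load is at most $\rho(m)$, so the batches have total load at least $4/v$.

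A batch exactly fills a lane of period $v_i$ and has load at most $4/v_i$. The capacities of the batches therefore sum to at least $1/v$. By Lemma 2, some of them fill the given lane exactly, and their load is at most $4/v$. ∎

### C. Tight Packing

Lemma 3 wastes too much capacity, because each remainder has its own trunk. Remainders can share lanes if their periods have only small prime factors, as in the constructions of disjoint progressions in [11], [12]. An integer is *$y$-smooth* if all its prime factors are at most $y$.

**Lemma 5 (Smooth Periods).** *Suppose that some nodes have prescribed periods $P_i=vs_i\le X$, where each $s_i$ is $y$-smooth. They can be placed inside lanes of period $v$ whose idle part has capacity at most $(y\ln X)/v$. This idle part is a disjoint union of lanes with periods in $[v,X]$.*

*Proof.* Begin with one required lane of period $vs_i$ for each node. Process the integers $s\ge2$ in decreasing order. Let $q$ be the largest prime factor of $s$. Combine the required lanes of period $vs$, $q$ at a time, into required lanes of period $vs/q$. Complete the last combination with fewer than $q$ idle lanes.

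Only $y$-smooth values $s\le X/v$ occur, and in the end all required lanes have period $v$. The idle capacity is at most $\sum_{2\le s\le X}y/(vs)\le(y\ln X)/v$. ∎

**Example:** Take $v=10$ and periods $40,60,60$. The two lanes of period 60 and one idle lane form a lane of period 20. The lane of period 40 and one idle lane form another. Together, they form one lane of period 10.

Let $\gamma=1/(2\kappa-1)$, and let $R(m)$ be the largest power of two not exceeding $m^{3\eta}$.

**Lemma 6 (Common Roots).** *There is a set $\mathcal V$ of at most $m^{2\eta}$ multiples of $R(m)$ in $(K(m)/m^\eta,K(m)]$, called roots, with the following property. Every class with scale in $[m,m^\gamma]$ has an on-target period $vs$, where $v\in\mathcal V$ and $s$ is $m^\eta$-smooth.*

*Proof.* See the Appendix. The idea is that each class has many smooth periods to choose from. These give it many possible roots, so a few roots serve all classes. ∎

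For these roots and periods, the idle capacity in Lemma 5 is at most

$$\omega(m)=m^{2\eta}\ln(3m^\gamma)/K(m)$$

per root. Also, $1/v\le\omega(m)$ for every root $v$. Since $6\eta\le2\kappa-1<\kappa$ and $\rho(m^\gamma)=O(1/m)$, we have

$$\rho(m)+\omega(m)<\frac1{R(m)},\qquad2m^{2\eta}\omega(m)+\rho(m^\gamma)\le m^{5\eta-\kappa}. \tag{7}$$

**Lemma 7 (Tight Packing).** *Let $\mathcal S$ consist of nodes with scales at least $m$, and suppose that $\lambda(\mathcal S)\ge1/8$. Then $\mathcal S$ can be placed on target in trunks of total capacity at most $\lambda(\mathcal S)+m^{5\eta-\kappa}$.*

*Proof.* Assign each class of scale at most $m^\gamma$ a root and a period from Lemma 6. For each root $v$, open a trunk of period $R(m)$ and split it into lanes of period $v$. These trunks have total capacity at most $2m^{-\eta}$.

Let $f_v$ be the capacity of the free lanes in the trunk of $v$, and let $\mathcal S_v$ be the set of unplaced nodes with root $v$. In two stages, we arrange that every root satisfies

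$$\lambda(\mathcal S_v)+\omega(m)\le f_v<\lambda(\mathcal S_v)+\omega(m)+1/v. \tag{8}$$

**Stage 1:** While the right inequality fails for some $v$, fill one free lane of its trunk by Lemma 4, using any unplaced nodes. This is possible because the unplaced load stays at least $1/8-8m^{-\eta}\ge4/v+\rho(m)$. The nodes used are on target because $v\le K(m)$.

The stage ends because there are finitely many lanes. Every root whose trunk was used satisfies the left inequality, since it holds just after each filling and loads only decrease.

**Stage 2:** Suppose that the left inequality fails for $v$. Then $f_v=1/R(m)$, and (7) gives $\lambda(\mathcal S_v)>\rho(m)$. Hence, $\mathcal S_v$ contains a full group, which we move to a trunk of its own. This lowers $\lambda(\mathcal S_v)$ by at most $1/K(m)\le1/v$, so the right inequality still holds. Repeating this step gives (8).

By Lemma 5 and (8), each $\mathcal S_v$ can now be placed in the free lanes of its trunk. The remaining nodes have scales above $m^\gamma$, and we place them by Lemma 3.

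A lane or trunk filled in Stage 1 or 2 has capacity at most the load of its nodes. Thus, the total capacity exceeds $\lambda(\mathcal S)$ by at most $2|\mathcal V|\omega(m)+\rho(m^\gamma)$. Applying (7) proves the lemma. ∎

## V. Scheduling Policies

### A. Common Procedure

Let $\Lambda$ be the load of all nodes. If $\Lambda\le1/2$, Lemma 3 places every node on target in trunks of total capacity at most one, and Lemma 2 positions these trunks. Both (2) and (3) then follow from (1) and (6). We therefore assume $\Lambda>1/2$.

Let $M$ be the smallest scale such that the nodes of scale at most $M$ have load at least $1/4$. The nodes of scale at least $M$ are called *fillers*, and their load exceeds $1/4$. Both policies follow Algorithm 1, which is run once, offline. They differ in the threshold $\mu$ and in Step 2.

> **Algorithm 1: Procedure for determining periods and basic times**
>
> **Input:** The targets, and a power of two $\mu\le M$ with $\mu^{5\eta-\kappa}\le M^{\kappa-1}$.
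>
> 1. At every scale below $\mu$, put each full group in its own trunk.
> 2. Place the remainders of these scales in further trunks. Fill all idle slots of these trunks with fillers of total load at most $1/16$, keeping $P_i\ge a_i$ for every node.
> 3. Place all other nodes by Lemma 7 with $m=\mu$.
> 4. Position all trunks by Lemma 2 with $v=1$.

**Lemma 8 (No Concurrent Transmissions).** *If Step 2 can be carried out, Algorithm 1 produces a drop-free fixed-period policy.*

*Proof.* A node of scale at most $M$ has $d_i<2M$. Since $c\ge8$, it satisfies

$$\frac1{d_i}-\frac1{a_i}\ge\frac{cd_i^{\kappa-1}}{a_i}\ge\frac{4M^{\kappa-1}}{a_i}.$$

Summing over these nodes and using $\sum_i1/d_i\le1$ gives $\Lambda\le1-M^{\kappa-1}$.

The trunks of Steps 1 and 2 have no idle slots, so their capacity is at most the load of their nodes. The other nodes have scales at least $\mu$ and load above $1/8$. The input condition implies $\mu\ge\sqrt M$, so $\mu$ is large and Lemma 7 applies. All trunks together have capacity at most $\Lambda+\mu^{5\eta-\kappa}\le1$, so Step 4 succeeds. Finally, $P_i\ge a_i\ge D_i$ for every node. ∎

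### B. Light-Fill Policy

The Light-Fill policy fills awkward lanes by lengthening the periods of a few fillers with small weights.

**Theorem 3 (Performance Guarantee of Light-Fill).** *For every $\kappa>1/2$, there is a constant $C$ such that every system has a drop-free fixed-period policy satisfying (2).*

*Proof.* Since $d_i\ge1$, it suffices to consider $\kappa<2/3$. Take $\eta=(2\kappa-1)/6$ and $\mu=M$, which meet the input condition.

Let $W$ be the total weight of the fillers, and call a filler *light* if $w_i\le8W/a_i$. The other fillers have load below $1/8$, so the light ones have load above $1/8$.

We carry out Step 2 at each scale $m<M$. Take the roots from Lemma 6, open one trunk of period $R(m)$ for each root $v$, and split it into lanes of period $v$. Place the remainders in the trunks of their roots by Lemma 5. There is enough room by (7). Two kinds of idle lanes remain:

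- lanes whose period is a root;
- lanes with periods at most $3m$ and total capacity at most $m^{2\eta}\omega(m)\le m^{5\eta-\kappa}$.

Fill each of them with light fillers by Lemma 4. Over all scales, this uses load at most $\sum_m8m^{-\eta}\le1/16$, provided that $c$ is large. The unplaced light fillers thus always have load above $1/16$. Every lane being filled has period at least $K(m)/m^\eta$, so the load condition of Lemma 4 holds each time. By Lemma 8, we obtain a policy.

Only the fillers in lanes of the second kind can be off target. Those used at scale $m$ have load at most $4m^{5\eta-\kappa}$, and hence weight at most $32Wm^{5\eta-\kappa}$. Each has a period exceeding $a_i+K(m_i)$ by at most $3m$. Since $1+5\eta-\kappa\le\kappa$, the bound in (6) gives

$$\sum_iw_i\Delta_i\le(3c+2)\sum_iw_id_i^\kappa+96W\sum_{m<M}m^\kappa.$$

The last term is $O(WM^\kappa)$. Every filler has $M\le(1+c)d_i$, so $WM^\kappa\le(1+c)\sum_iw_id_i^\kappa$. Applying (1) proves the theorem. ∎

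**Corollary 1 (Ratio to the Optimum).** *For every $1/2<\kappa<1$, the Light-Fill policy satisfies $J^\pi\le(1+2Cr_{\max}^{1-\kappa})L_B$.*

*Proof.* Use $d_i^\kappa\le r_{\max}^{1-\kappa}d_i$ and $\sum_iw_id_i\le2NL_B$ in (2). ∎

For comparison, take $2^k+1$ nodes with equal weights and $D_i=1$. As $k$ grows, $r_{\max}$ tends to zero, while the ratio of the Power-2 policy to the optimum tends to 2.

The Light-Fill policy may impose a large loss on an individual filler. The next policy avoids this.

### C. Divisor-Fill Policy

The Divisor-Fill policy chooses the period of each remainder so that it divides on-target periods of many fillers. The systems of Theorem 1 show that such a choice can be impossible when the fillers have scale somewhat below $m^{\sqrt2}$. The next lemma provides it from that scale upward, once $\kappa>\sigma$.

**Lemma 9 (Common Divisors).** *Let $\kappa=\sigma+\varepsilon$ with $0<\varepsilon\le1/100$, and let $\eta=\varepsilon/10$. There is a set $\mathcal Q$ of $O(\log m)$ multiples of $R(m)$, each satisfying*

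$$2mR(m)/K(m)\le Q\le K(m), \tag{9}$$

*with the following property. For every target $a$ at scale $m$ and every node $i$ of scale at least $m^{\sqrt2}$, some $Q\in\mathcal Q$ has a multiple $p\in[a,a+K(m)]$ that fits node $i$.*

*Proof.* See the Appendix. The idea is that $a_i/p$ is nearly an arithmetic progression as $p$ runs through the multiples of $Q$. For most $Q$, this progression is well spread modulo one, so one of its terms lies just below an integer. ∎

**Theorem 4 (Performance Guarantee of Divisor-Fill).** *For every $\kappa>2-\sqrt2$, there is a constant $C$ with the following property. Whenever positive reals $d_1,\dots,d_N$ satisfy $\sum_i1/d_i\le1$, there are pairwise disjoint residue classes with moduli*

$$d_i\le P_i\le d_i+Cd_i^\kappa.$$

*In particular, every system has a drop-free fixed-period policy satisfying (3).*

*Proof.* The constructions above use only the numbers $d_i$ and the inequality $\sum_i1/d_i\le1$. It suffices to take $\kappa$ and $\eta$ as in Lemma 9. Let $\mu$ be the smallest power of two that is at least $M^{1/\sqrt2}$. By (4),

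$$\kappa-5\eta-\sqrt2(1-\kappa)=(1+\sqrt2)\varepsilon-5\eta>0,$$

so the input condition of Algorithm 1 holds.

We carry out Step 2 at each scale $m<\mu$, writing $K=K(m)$ and $R=R(m)$. Since $M\ge m^{\sqrt2}$, Lemma 9 applies to every filler. For each $Q\in\mathcal Q$, open a trunk of period $R$ and split it into lanes of period $Q$. By (9), each trunk has at least as many lanes as there are classes at scale $m$.

Filling all such trunks by Lemma 4 uses load at most $\sum_mO(m^{-3\eta}\log m)\le1/16$, provided that $c$ is large. The unplaced fillers therefore always have load above $1/8$.

Consider the classes one at a time, and let $a$ be the current target. By (9), the number of pairs $(Q,p)$ with $Q\in\mathcal Q$, $Q\mid p$, and $p\in[a,a+K]$ is at most

$$\sum_{Q\in\mathcal Q}\frac{2K}{Q}\le\frac{|\mathcal Q|K^2}{mR}\le m^{2\kappa-1}.$$

For every filler, some pair has a $p$ that fits it. Hence, there is one pair $(Q,p)$ such that $p$ fits a set $\mathcal F$ of unplaced fillers with $\lambda(\mathcal F)\ge m^{1-2\kappa}/8$. We have $Q\ge m^{1-\kappa}$, $\kappa<2/3$, and $\rho(M)=O(m^{\sqrt2(1-2\kappa)})$, so

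$$\lambda(\mathcal F)\ge4/Q+\rho(M). \tag{10}$$

Split a free lane of period $Q$ into $p/Q\ge a/K$ lanes of period $p$, and give one to each node in the remainder of the class. Fill the others from $\mathcal F$ by Lemma 4. Each filling uses load at most $4/p$, so (10) suffices for all of them. All nodes placed in this way are on target.

After the last class, fill the unused lanes of period $Q$ with any unplaced fillers by Lemma 4. These fillers are on target because $Q\le K$. This completes Step 2. Lemma 8 gives a policy in which every node is on target, and (6) and (1) prove the theorem. ∎

Intuitively, two conditions meet at the critical exponent. The fillers can afford an idle fraction of about $M^{\kappa-1}$, while scale $m$ packed on its own wastes about $m^{-\kappa}$. This is affordable when $M\le m^{\kappa/(1-\kappa)}$. Alternatively, the fillers can occupy those idle slots when $M\ge m^{2-\kappa}$. The two ranges cover all cases exactly when $(2-\kappa)(1-\kappa)\le\kappa$, that is, when $\kappa\ge2-\sqrt2$.

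## VI. Conclusions and Future Research

This paper determined two critical exponents for the loss of fixed-period policies relative to the ideal inter-delivery times of [3]. The exponent is $1/2$ for the weighted average AoIP and $2-\sqrt2$ for the maximum AoIP of every node. They differ because an average guarantee allows a few nodes of small weight to absorb the divisibility constraints.

The guarantees are asymptotic, and we claim no improvement for systems with short periods. Theorem 2 compares fixed periods with $L_B$, and it does not separate them from the best centralized policy. Future research can address that separation, the behavior exactly at the two critical exponents, practical constants, and whether one policy can approach both exponents at once.

## Appendix

In both proofs, we write $K=K(m)$ and $R=R(m)$.

### A. Proof of Lemma 6

We use the following result [10, Corollary 1]. *For every $\delta>0$, there is a constant $C_\delta>0$ such that, for all sufficiently large $X$, the interval $[X,X+C_\delta\sqrt X]$ contains at least $\sqrt X/(\ln X)^4$ integers that are $X^\delta$-smooth.*

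Put $y=m^\eta$, $\delta=\eta/(2\gamma)$, and $T=K/R$. Consider a class with scale $m'\in[m,m^\gamma]$ and target $a$. The interval

$$I=\big[a/R,\ (a+K(m'))/R\big]$$

has length $H=K(m')/R\ge T$ and lies in $[m'/R,3m'/R]$. Every $X\in I$ is large and satisfies $X^\delta\le y$. Moreover,

$$\frac H{\sqrt{m'/R}}\ge\tfrac12m^{\kappa-1/2-3\eta/2}\to\infty.$$

Hence, $I$ contains $\Omega(H/\sqrt{m'/R})$ disjoint intervals of the form $[X,X+C_\delta\sqrt X]$. It therefore contains $\Omega(H/\log^4m)$ integers that are $y$-smooth.

Each of these integers exceeds $T$. Multiplying its prime factors one at a time shows that it has a divisor $t\in(T/y,T]$. We say that such a $t$ *serves* the class. In that case, the class has an on-target period $(Rt)s$ with $s$ being $y$-smooth.

A given $t\in(T/y,T]$ divides at most $H/t+1\le2Hy/T$ integers in $I$. Thus, every class is served by a fraction $\Omega(1/(y\log^4m))$ of the integers $t\le T$.

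By averaging, for any collection of classes, some $t$ serves that fraction of the collection. There are $O(m^\gamma)$ classes in total. Repeatedly choosing such a $t$ for the unserved classes covers all of them with $O(y\log^5m)\le m^{2\eta}$ values. The corresponding numbers $Rt$ form $\mathcal V$. ∎

### B. Proof of Lemma 9

Put $T=2m/K$ and $U=\lfloor K/(2RT)\rfloor$. Then $U=\Theta(m^{2\kappa-1-3\eta})$ is large, so $U\ge K/(4RT)$. We choose the members of $\mathcal Q$ among the numbers $Q=Rt$ with integer $t\in[T,2T)$. All of them satisfy (9) and $UQ\le K$.

Fix a target $a$ at scale $m$ and a node with scale $m'\ge m^{\sqrt2}$ and target $F$. Write $L=K(m')$. For each $t$, the numbers

$$p_j=Q(\lceil a/Q\rceil+j),\qquad0\le j<U,$$

lie in $[a,a+K]$ and are at most $3m$. Call $t$ *good* if some $p_j$ fits the node. We claim that at least half of the values of $t$ are good.

If $L\ge3m$, every $t$ is good. Assume therefore that $L<3m$, which implies $m'<(6m)^{1/\kappa}$. Set $\theta=L/(3m)<1$ and $\alpha=F/a^2$.

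**Step 1 (Linearization):** The identity

$$\frac1p=\frac1a-\frac{p-a}{a^2}+\frac{(p-a)^2}{a^2p}$$

gives $F/p_j=x-j\alpha Q+E_j$, where $x$ does not depend on $j$ and $0\le E_j\le FK^2/m^3$. Since $F/L\le4(m')^{1-\kappa}$ and $1/\kappa<2$, we have

$$\frac{E_j}{\theta}\le\frac{3FK^2}{Lm^2}=O\big(m^{(1-\kappa)(1/\kappa-2)}\big)\le\frac14.$$

Suppose that $x-j\alpha Q$ lies in $[-\theta,-\theta/2]$ modulo one. Then some integer $k$ lies in $[F/p_j,F/p_j+\theta]$, and so $F\le kp_j\le F+L$. Therefore, $t$ is good if the points $j\alpha Q$, $0\le j<U$, meet every closed arc of length $\theta/2$ modulo one.

**Step 2 (Rational Approximation):** By Dirichlet's approximation theorem, there are coprime integers $u,b$ with $1\le b\le U$ and $|b\alpha Q-u|<1/U$. For $0\le j<b$, the point $j\alpha Q$ is within $1/b$ of $ju/b$. The points $ju/b$ run through all multiples of $1/b$ modulo one. Hence, the points $j\alpha Q$ meet every closed arc of length $3/b$.

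It follows that $t$ is good if $b\ge b_0$, where $b_0=6/\theta=18m/L$. Every bad $t$ thus satisfies

$$|b\alpha Rt-u|<1/U\quad\text{for some integers } u \text{ and } 1\le b<b_0. \tag{11}$$

**Step 3 (Counting):** Fix $b$ and put $\xi=b\alpha R$. Using $a\le2m$ and $F\ge m^{\sqrt2}$, we obtain

$$UT\xi\ge\frac{K\alpha}4\ge\frac{m^{\kappa+\sqrt2-2}}{32}=\frac{m^\varepsilon}{32}\ge1.$$

The integer $u$ in (11) therefore satisfies $0<u<3T\xi$. Each such $u$ accounts for at most $2/(U\xi)+1$ values of $t$. This $b$ thus accounts for at most $T(6/U+3\xi)$ values. Summing over $b$, the fraction of bad $t$ is at most

$$\frac{6b_0}U+3b_0^2\alpha R.$$

Since $L\ge m^{\sqrt2\kappa}/2$, the identity (4) gives

$$\frac{b_0}U=O\big(m^{2-(2+\sqrt2)\kappa+3\eta}\big)=O\big(m^{3\eta-(2+\sqrt2)\varepsilon}\big).$$

Also, $b_0^2\alpha R=O(RF/L^2)=O(m^{3\eta+1-2\kappa})$. Both exponents are negative, which proves the claim.

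**Step 4 (Choosing $\mathcal Q$):** There are $O(m^3)$ triples $(a,m',F)$ with $K(m')<3m$. By the claim and averaging, for any collection of them, some $t$ is good for at least half of the collection. Repeating this choice covers all triples with $O(\log m)$ values of $t$. Adding $t=T$ covers the cases with $K(m')\ge3m$. The corresponding numbers $Rt$ form $\mathcal Q$. ∎
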